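\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cX{{\mathcal{X}}}
\def\Prob{\mathrm{Prob}}

\title{A Short Proof of the Recovery Bound for Interacting Marked Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Juditsky, Nemirovski, Xie, and Xie on the $\ell_p$ error of the constrained Least Squares (LS) estimate for marked Bernoulli processes. In place of martingale concentration, we compare the probabilities of individual trajectories. In a model with $\kappa$ parameters, every trajectory on which the bound fails is at least $2\kappa/\epsilon$ times more likely under one of $2\kappa$ fixed alternative distributions. Such trajectories therefore have total probability at most $\epsilon$. The proof consists of two second-order expansions in one variable and a finite sum. It covers single-state and multi-state processes and gives a bound somewhat stronger than the original one.
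\end{abstract}

\section{Introduction}

Records of crimes, neuronal spikes, and messages in a network list when and where events occurred, often together with their type. A basic question about such data is how one event changes the chances of later ones. In continuous time, this influence is commonly described by Hawkes processes \cite{hawkes}. Juditsky, Nemirovski, Xie, and Xie \cite{jnxx} introduced a counterpart on a spatio-temporal grid, the {\it marked Bernoulli process}. In its linear version, the probability of an event is an affine function of the recent history.

The coefficients of this function can be estimated by Least Squares under convex constraints. The main guarantee, \cite[Theorem 1]{jnxx}, bounds the error in all $\ell_p$ norms at once, through ``condition numbers'' of the observed Gram matrix. It requires no stationarity, no mixing, and no conditional independence between locations. The substantial step is to show that the gradient of the LS objective at the true parameter is small, although its summands are dependent.

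We know of two earlier proofs. The one in \cite{jnxx} bounds the increments and conditional variances of the gradient and then quotes a Bernstein-type inequality for martingales (cf.\ \cite{azuma,freedman}). The one in \cite[Propositions 4.1 and 4.2]{gglm}, written for more general models, starts from a bound on conditional moment generating functions, which has to be verified separately. It propagates this bound through time by induction, applies Markov's inequality, and optimizes by a Legendre transform.

Here we work with one trajectory at a time. Each coordinate of the gradient compares a count of events with the sum of their conditional probabilities. Multiplying the conditional odds of these events by a common factor gives a new distribution on trajectories. If the coordinate is large, Taylor's formula shows that the observed trajectory is much more likely under the new distribution. Since that distribution has total mass one, such trajectories must be rare under the true one. The only fact about dependent observations that we need is that a product of transition probabilities is a probability distribution.

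The ingredients have a long history. Exponential change of measure goes back at least to Cram\'er \cite{cramer}; for its use with martingales, see, e.g., \cite{fan,balsubramani}. Closest to our argument is the encoding proof of Chernoff's bound for independent coins, see \cite{morin} and \cite[Section 3.4]{mulzer}, which is related to Chen's likelihood ratio method \cite{chen}. We adapt it to probabilities that depend on the past. Our estimate of a second derivative is Hoeffding's \cite{hoeffding}, and a pathwise reading of his proof, in terms of betting, is given by Vovk \cite{vovk}. The passage from the gradient to the estimation error is that of \cite{jnxx}, slightly shortened. Thus what we offer is a more economical complete proof, and we claim no new concentration inequality.\footnote{Lemma \ref{lem} below is a case of the Hoeffding--Azuma inequality for increments lying in predictable intervals of length one. It also follows from \cite[Proposition 4.1]{gglm} combined with Hoeffding's lemma. None of these results is invoked in our proof.}

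Sections \ref{sec:model} and \ref{sec:ls} define the single-state model and the estimate. Section \ref{sec:bound} contains the theorem and its entire proof. Section \ref{sec:multi} treats processes with several types of events.

\section{Recovering parameters of a Bernoulli process}

\subsection{Single-state process}\label{sec:model}

There are $K$ locations, and the memory depth is $d$. We observe a trajectory $\omega^N=(\omega_{-d+1},\ldots,\omega_N)$ of vectors $\omega_t\in\{0,1\}^K$, where $\omega_{tk}=1$ records an event at time $t$ and location $k$. The observations with $t\leq0$ are treated as fixed. For $t\geq1$,
\begin{equation}\label{model}
\Prob\{\omega_{tk}=1\mid\omega^{t-1}\}
=\beta_k+\sum_{s=1}^d\sum_{\ell=1}^K\beta^s_{k\ell}\,\omega_{(t-s)\ell},
\quad 1\leq k\leq K.
\end{equation}
The joint conditional distribution of the entries of $\omega_t$ is otherwise arbitrary.

Collect the $\kappa=K+dK^2$ coefficients in a vector $\beta\in\bR^\kappa$. Each coefficient appears in just one of the $K$ expressions \eqref{model}, multiplied by $0$ or $1$. Hence there are matrices $\eta_t$ with $\kappa$ rows, determined by $\omega^{t-1}$, such that
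\begin{equation}\label{structure}
\bE\{\omega_t\mid\omega^{t-1}\}=\eta_t^T\beta,
\quad\text{and each row of $\eta_t$ is zero or a standard basis vector.}
\end{equation}
We use nothing about the model except \eqref{structure} and the fact that the vectors $\omega_t$ are Boolean.

\subsection{The Least Squares (LS) estimate}\label{sec:ls}

Let $\cX\subset\bR^\kappa$ be a convex compact set known to contain $\beta$. The estimate $\widehat\beta$ is any minimizer over $\cX$ of
\[
\Psi(x)=\frac1{2N}\sum_{t=1}^N\|\eta_t^Tx-\omega_t\|_2^2.
\]
Expanding the squares gives
\begin{equation}\label{expand}
\Psi(\beta+g)=\Psi(\beta)+\Delta^Tg+\tfrac12\,g^TAg,
\end{equation}
where
\[
\Delta=\frac1N\sum_{t=1}^N\eta_t(\eta_t^T\beta-\omega_t),
\qquad
A=\frac1N\sum_{t=1}^N\eta_t\eta_t^T.
\]
In the notation of \cite{jnxx}, $\nabla\Psi=F_{\omega^N}$, $\Delta=F_{\omega^N}(\beta)$, and $A=A[\omega^N]$.

\subsection{Performance guarantees}\label{sec:bound}

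We first show that trajectories with a large gradient $\Delta$ are rare.

\begin{lemma}\label{lem}
For every $\delta>0$, \ $\Prob\{\|\Delta\|_\infty\geq\delta\}\leq2\kappa e^{-2N\delta^2}$.
\end{lemma}

\begin{proof}
Let $P$ be the distribution of $\omega^N$, regarded as a function on the finite set of trajectories of positive probability. Fix $j\leq\kappa$. By \eqref{structure}, the variable $\nu_t=(\eta_t\omega_t)_j$ is $0$ or $1$, and its conditional mean given $\omega^{t-1}$ is $\mu_t=(\eta_t\eta_t^T\beta)_j$. For $\lambda\in\bR$, put
\[
Q_{j,\lambda}(\omega^N)=\prod_{t=1}^N
\frac{P(\omega_t\mid\omega^{t-1})\,e^{\lambda\nu_t}}{1-\mu_t+\mu_te^\lambda}.
\]
The $t$-th factor sums to one over $\omega_t$, so $Q_{j,\lambda}$ is a probability distribution.

On a fixed trajectory, the function
\[
h(\lambda)=\ln\frac{Q_{j,\lambda}(\omega^N)}{P(\omega^N)}
=\sum_{t=1}^N\left[\lambda\nu_t-\ln(1-\mu_t+\mu_te^\lambda)\right]
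\]
satisfies $h(0)=0$, $h'(0)=-N\Delta_j$, and, because $ab\leq(a+b)^2/4$,
\[
h''(\lambda)=-\sum_{t=1}^N\frac{(1-\mu_t)\,\mu_te^\lambda}{(1-\mu_t+\mu_te^\lambda)^2}\geq-\frac N4.
\]
By Taylor's formula, $h(\lambda)\geq-N\lambda\Delta_j-N\lambda^2/8$. If $|\Delta_j|\geq\delta$, this is at least $2N\delta^2$ at one of the two points $\lambda=\pm4\delta$. Consequently, every trajectory with $\|\Delta\|_\infty\geq\delta$ satisfies
\[
P(\omega^N)\leq e^{-2N\delta^2}\sum_{j=1}^\kappa
\left[Q_{j,4\delta}(\omega^N)+Q_{j,-4\delta}(\omega^N)\right].
\]
Summing over these trajectories proves the lemma.
\end{proof}

For $p\in[1,\infty]$, the condition number $\theta_p=\theta_p[A]$ of \cite{jnxx} is the largest $\theta\geq0$ such that
\[
g^TAg\geq\theta\|g\|_p^2\quad\text{for all }g\in\bR^\kappa.
\]
These numbers are all positive when $A$ is nonsingular. Otherwise they all vanish, and the bounds below are read as $+\infty$.

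\begin{theorem}[$\ell_p$ error of the LS estimate]\label{thm}
On every trajectory,
\begin{equation}\label{det}
\|\widehat\beta-\beta\|_p\leq\frac{\|\Delta\|_\infty}{\sqrt{\theta_p\theta_1}},
\quad 1\leq p\leq\infty.
\end{equation}
Moreover, given $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ we have, for all $p\in[1,\infty]$ simultaneously,
\begin{equation}\label{prob}
\|\widehat\beta-\beta\|_p
\leq\frac1{\sqrt{\theta_p\theta_1}}\sqrt{\frac{\ln(2\kappa/\epsilon)}{2N}}
\leq\frac1{\theta_p\theta_1}
\left(\sqrt{\frac{\ln(2\kappa/\epsilon)}{2N}}+\frac{\ln(2\kappa/\epsilon)}{3N}\right).
\end{equation}
\end{theorem}

Theorem 1 of \cite{jnxx} consists of \eqref{det} and the weaker of the two bounds in \eqref{prob}.

\begin{proof}
We may assume that $A$ is nonsingular. Let $g=\widehat\beta-\beta$ and $r=\sqrt{g^TAg}$. Since $\cX$ is convex, $\Psi(\beta+\tau g)$ attains its minimum over $\tau\in[0,1]$ at $\tau=1$. Its slope there, which is $\Delta^Tg+r^2$ by \eqref{expand}, is therefore nonpositive.\footnote{In \cite{jnxx} the estimate is equivalently described by the variational inequality $\langle\nabla\Psi(w),w-\widehat\beta\rangle\geq0$ for all $w\in\cX$. Taking $w=\beta+\tau g$, dividing by $1-\tau$, and letting $\tau\uparrow1$ gives $\Delta^Tg+r^2\leq0$ directly from that description.} Thus
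\[
r^2\leq\|\Delta\|_\infty\|g\|_1\leq\frac{\|\Delta\|_\infty\,r}{\sqrt{\theta_1}},
\qquad\text{whence}\qquad
\sqrt{\theta_p}\,\|g\|_p\leq r\leq\frac{\|\Delta\|_\infty}{\sqrt{\theta_1}}.
\]
This is \eqref{det}. Lemma \ref{lem} with $\delta=\sqrt{\ln(2\kappa/\epsilon)/(2N)}$ now gives the first inequality in \eqref{prob}, on an event that does not depend on $p$. The second inequality holds because $\theta_p\leq A_{11}\leq1$ for every $p$, by the definition of $\theta_p$ and \eqref{structure}.
\end{proof}

\noindent{\em Remark} [The leading constant].
Take $K=1$, $d=0$, $\beta=1/2$, and $\cX=[0,1]$. Then $\kappa=\theta_p=1$, and $\widehat\beta$ is the frequency of heads in $N$ tosses of a fair coin. Suppose that either bound in \eqref{prob} remained valid after multiplication by a constant $c>0$. Letting $N\to\infty$, the central limit theorem would give
\[
\Prob\left\{|Z|>c\sqrt{2\ln(2/\epsilon)}\right\}\leq\epsilon
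\]
for a standard normal $Z$, and letting $\epsilon\to0$ forces $c\geq1$. So the theorem, already in its original form, contains a Chernoff bound for coin tossing with the optimal leading constant. Any self-contained proof must establish at least that much. The proof of Lemma \ref{lem} handles dependent observations with the same steps it would take for independent coins.

\subsection{Multi-state processes}\label{sec:multi}

Now let $\omega_{tk}\in\{0,1,\ldots,M\}$, where $0$ means no event and the other values are event types. The model of \cite{jnxx} is
\[
\Prob\{\omega_{tk}=m\mid\omega^{t-1}\}
=\beta_k(m)+\sum_{s=1}^d\sum_{\ell=1}^K\beta^s_{k\ell}(m,\omega_{(t-s)\ell}),
\quad 1\leq k\leq K,\ 1\leq m\leq M.
\]
Let $\beta\in\bR^\kappa$ list the coefficients, omitting any that are fixed to be zero. Encode $\omega_t$ by the vector $\overline\omega_t\in\{0,1\}^{KM}$ of indicators of the events $\{\omega_{tk}=m\}$, and define $\Psi$, $\widehat\beta$, and $\Delta$ with $\overline\omega_t$ in place of $\omega_t$.

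The coefficients $\beta_k(m)$ and $\beta^s_{k\ell}(m,q)$ enter only the probability indexed by $(k,m)$. Their multipliers are $1$ and the indicator of $\{\omega_{(t-s)\ell}=q\}$, respectively. Hence \eqref{structure} holds for the Boolean vectors $\overline\omega_t$, and Lemma \ref{lem} and Theorem \ref{thm} hold for multi-state processes with the proofs unchanged.

\end{document}
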